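# Sharp Limits on Improving MAP Sampling in Bayesian Multiple Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center that monitors a large sensor network may be able to observe only a proportion $q$ of the active data streams at a time. The S-MAP and IS-MAP procedures of Nitzan, Halme, and Koivunen observe the streams that are most likely to have changed, and they keep the false discovery rate (FDR) below a level $\alpha$. We determine the largest factor by which any other procedure can reduce their first-order average detection delay (ADD). The streams are independent and have common known densities, with a log-likelihood ratio of finite variance. The proportion $q$ is fixed, $\alpha\to0$, and the number of streams grows at any rate. The change-point prior may be any distribution with entropy $o(|\log\alpha|)$. We prove that the ADD of either procedure is at most $\min\{3,1/q\}$ times the optimal ADD, plus $o(|\log\alpha|)$. If changes are rare, in the sense that the hazard rate averaged over any detection window vanishes, then $3$ can be replaced by $3/2$. We construct priors, depending on $\alpha$, and a faster procedure for which the factors $3$ and $3/2$ are approached as $q\to0$.

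**Index Terms:** Sensor networks, multiple change-point detection, sampling constraints, false discovery rate, scheduling.

## I. Introduction

In many monitoring systems, each sensor has its own change point, and a fusion center (FC) must detect all of them quickly. The false discovery rate (FDR) is a natural false alarm criterion for this task. It was used for fully observed parallel streams in [2], and related compound criteria were optimized in [3], [4]. A recent survey is [5].

Limited communication adds a second decision, namely which streams to observe. In [1], the FC may observe a proportion $q$ of the streams whose changes have not yet been declared. The S-MAP and IS-MAP procedures proposed there select the streams with the largest posterior probabilities of change. They control the FDR for any prior, but their average detection delay (ADD) was analyzed only for a geometric prior with parameter $\rho$. The unconditional upper and lower bounds in [1] differ by the factor $1+D(f_1\|f_0)/|\log(1-\rho)|$, which is about $51$ in the Gaussian example of that paper. Its tighter upper bound requires assumptions on the gaps between observations.

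Optimality under sampling constraints has been studied for other objectives. In [6] and [7], asymptotically optimal procedures were derived for one stream. In [8], a myopic rule that observes one stream per slot was shown to be second-order optimal for raising a single alarm. In [9], greedy posterior sampling was shown to match an oracle to first order when one stream changes at time zero and the others never change. In [10], successive detection times were minimized for streams whose states are fixed from the outset, using an exploration step in place of pure greedy sampling. These results do not cover a network in which changes keep arriving and compete for the budget.

In this paper, we compare S-MAP and IS-MAP with the best FDR-controlling procedure for general priors. We work in the model of [1], with $\alpha\to0$, a growing number of streams, and prior entropy $o(|\log\alpha|)$. Our contributions are as follows:

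1. We prove that no procedure can reduce the ADD of S-MAP or IS-MAP by more than a factor $\min\{3,1/q\}$, up to an additive $o(|\log\alpha|)$.
2. For rare changes with an arbitrary time-varying hazard rate, we show that the gain is at most half of the full-sampling delay. The factor is then at most $3/2$.
3. We give a procedure that gains a factor arbitrarily close to $(3-q)/(1+q)$ for suitable priors whenever $1/q$ is an integer. For a geometric prior on a lattice and small $q$, it gains nearly $3/2$. Hence neither constant can be lowered uniformly in $q$.

The proofs reduce detection to a scheduling problem. Its classical counterpart, with equal job lengths and a fixed number of machines, was solved algorithmically in [11], [12]. Here the capacity shrinks as jobs finish, and the job lengths decrease with time. We borrow three standard techniques: change of measure as in [13], the bound on a job's mean service instant that goes back to [14], and dual fitting for flow time as in [15].

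Section II describes the model and Section III states the lower bounds. Section IV gives the reduction to scheduling, Section V presents the examples, and Section VI concludes. The proofs are in the appendices.

## II. Bayesian Problem Formulation

There are $K$ independent streams $\{X_n^{(k)}\}_{n\ge1}$. Their change points $t^{(k)}\in\{1,2,\dots\}$ are i.i.d. with known probability mass function $p$, survival function $\bar F(n)=P(t^{(k)}>n)$, and entropy $H$. Given $t^{(k)}$, the observations are independent, with density $f_0$ for $n<t^{(k)}$ and $f_1$ for $n\ge t^{(k)}$. The two densities are known and mutually absolutely continuous. With $L=f_1/f_0$, we assume that
$$D=D(f_1\|f_0)\in(0,\infty),\qquad \sigma^2=\mathrm{Var}_{f_1}(\log L)<\infty .$$

A procedure declares the $k$th change at a stopping time $T^{(k)}\ge1$. Stream $k$ is *active* at slot $n$ if $T^{(k)}\ge n$, and $K_n$ is the number of active streams. At slot $n$ the FC observes at most $\lceil qK_n\rceil$ active streams, where $q\in(0,1)$. It chooses them using the history $\mathcal F_{n-1}$, which may include independent randomization.

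For variables indexed by the streams, write $\langle\xi\rangle=K^{-1}\sum_k\mathrm E[\xi_k]$. Then
$$\mathrm{ADD}=\langle (T-t)^+\rangle .$$
The FDR is the expected proportion of declarations with $T^{(k)}<t^{(k)}$. A procedure with finite ADD declares all $K$ changes, so its FDR equals $\langle\mathbf 1_{\{T<t\}}\rangle$. Let $\mathrm{ADD}^*$ be the infimum of the ADD over all procedures with $\mathrm{FDR}\le\alpha$.

The likelihood factorizes over the streams, so the change points are independent given $\mathcal F_n$. Their posterior probabilities are
$$\pi_n^{(k)}=P(t^{(k)}\le n\mid\mathcal F_n)=\frac{G_n^{(k)}}{G_n^{(k)}+\bar F(n)},\qquad G_n^{(k)}=\big(G_{n-1}^{(k)}+p(n)\big)L_n^{(k)}. \tag{1}$$
Here $G_0^{(k)}=0$, and $L_n^{(k)}$ equals $L(X_n^{(k)})$ if stream $k$ is observed at slot $n$ and $1$ otherwise.

Both procedures of [1] observe the $\lceil qK_n\rceil$ active streams with the largest $\pi_{n-1}^{(k)}$. They differ in their declarations after slot $n$:

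- IS-MAP declares every active stream with $\pi_n^{(k)}\ge1-\alpha$.
- S-MAP sorts the active posteriors in ascending order. It finds the smallest rank $l$, if any, whose posterior is at least $1-(K-l+1)\alpha/K$, and declares all streams of rank $l$ or higher.

We write MAP for either procedure. Any procedure that eventually declares every stream, and does so only when $\pi_n^{(k)}\ge1-\alpha$, has $\mathrm{FDR}=\langle1-\pi_T\rangle\le\alpha$.

Throughout, $f_0$, $f_1$, and $q$ are fixed, and $\ell=|\log\alpha|/D$. Limits are taken along any sequence of problems $(\alpha,K,p)$ such that
$$\alpha\to0,\qquad K\to\infty,\qquad H=o(\ell). \tag{2}$$
No relation between $K$ and $\alpha$ is required. Since $H\le1+\log\mathrm E[t^{(k)}]$, the entropy condition holds for every fixed prior with finite mean. It also holds for all priors whose means grow polynomially in $\ell$.

## III. ADD Lower Bounds

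The first theorem bounds the optimal delay from below in terms of the MAP delay.

**Theorem 1.** *Under (2), S-MAP and IS-MAP satisfy*
$$\mathrm{ADD}_{\rm MAP}\le\min\{3,1/q\}\,\mathrm{ADD}^*+o(\ell).$$

*Proof:* See Appendix D.

We say that *changes are rare* if $\bar F$ is positive and
$$\omega=\sup_{n\ge0}\ \log\frac{\bar F(n)}{\bar F(n+\lceil\ell\rceil)}=o(\ell). \tag{3}$$
This holds whenever the largest hazard rate $\sup_n p(n)/\bar F(n-1)$ tends to zero, however the hazard varies with time. It also permits occasional slots with a large hazard. It excludes a geometric prior with fixed $\rho$.

**Theorem 2.** *Under (2) and (3), we have $\mathrm{ADD}^*\ge\ell-o(\ell)$, and S-MAP and IS-MAP satisfy*
$$\mathrm{ADD}_{\rm MAP}\le\mathrm{ADD}^*+\frac\ell2+o(\ell)\le\Big(\frac32+o(1)\Big)\mathrm{ADD}^*.$$

*Proof:* See Appendix D.

## IV. From Detection to Scheduling

Let $\nu_k(n)$ be the number of post-change observations taken from stream $k$ by slot $n$, and let $\nu_k=\nu_k(T^{(k)})$. Define the nonincreasing function
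$$h(n)=\frac1D\Big(\log\frac{\bar F(n)}{\alpha}\Big)^+\in[0,\ell].$$
The next proposition says that a declaration at slot $n$ requires about $h(n)$ post-change observations.

**Proposition 3.** *Every procedure with finite stopping times and $\mathrm{FDR}\le\alpha$ satisfies $\langle(h(T)-\nu)^+\rangle=O(\sqrt\ell)$. The implied constant depends only on $f_0$ and $f_1$.*

*Proof:* See Appendix A.

At slot $n$, let $S_n$ count the changed streams that are observed, $W_n$ the changed active streams that are not observed, and $I_n$ the unchanged streams that are observed.

**Proposition 4.** *Under (2), MAP has finite stopping times. There are random variables $e_k\ge0$ with $\langle e\rangle=o(\ell)$ such that:*

*(a) $\nu_k\le h(T^{(k)}-1)+e_k$;*

*(b) if stream $k$ is active but not observed at slot $n$, then $\nu_k(n)\le e_k$;*

*(c) $\langle(T-t+1)^+\rangle\le\langle\nu\rangle/q$;*

*(d) $\mathrm E\sum_n\min\{W_n,I_n\}=o(K\ell)$.*

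*Proof:* See Appendix B.

Thus MAP behaves like a scheduler that never interrupts a job and never idles while a job waits. We compare it with arbitrary schedules in the following deterministic problem.

There are $J$ jobs with release times $r_k$. The requirement function $g:\mathbb R\to[0,\ell]$ is nonincreasing and right-continuous. It equals $\ell$ on $(-\infty,s_0)$ for some $s_0\ge\max_k r_k$. A schedule consists of completion times $C_k\ge r_k$ and measurable service rates $x_k(s)\in[0,1]$ that vanish outside $[r_k,C_k)$. Set
$$U(s)=\#\{k:r_k>s\},\qquad N^*(s)=\#\{k:C_k>s\}.$$
The schedule is *feasible* if
$$\int x_k\ge g(C_k)\ \text{ for all }k,\qquad \sum_kx_k(s)\le qN^*(s)\ \text{ for all }s. \tag{4}$$

**Proposition 5.** *Let $N$ be a bounded measurable function that equals $J$ for all sufficiently negative $s$ and vanishes for all large $s$. Suppose that, for some measurable $\beta\ge0$ and all $s$,*
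$$N(s)\le\max\big\{U(s-g(s)),\,(1-q)N(s-g(s))\big\}+\beta(s). \tag{5}$$
*Then every feasible schedule satisfies*
$$\int(N-U)\le3\sum_k(C_k-r_k)+\frac1q\int\beta. \tag{6}$$
*If $g\equiv\ell$, then also*
$$\int(N-U)\le\sum_k(C_k-r_k)+\frac{J\ell}2+\frac1q\int\beta. \tag{7}$$

*Proof:* See Appendix C.

## V. Improving the MAP Procedures

MAP concentrates its observations on a few streams. The following *sharing procedure* spreads them over all newly changed streams. It runs $j_0$ stages of $B$ slots, where $B$ is of order $\ell$. Each stage has four steps:

1. In the first $\lceil1/q\rceil\lceil\sqrt\ell\rceil$ slots, take $\lceil\sqrt\ell\rceil$ observations from every active stream.
2. Flag each stream whose log-likelihood ratio over these observations is positive, unless it was flagged in an earlier stage.
3. In the remaining slots, share the budget cyclically among the newly flagged streams.
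4. At the last slot of the stage, and only then, declare all streams with $\pi_n^{(k)}\ge1-\alpha$.

After slot $j_0B$, the procedure continues as IS-MAP. Appendix E shows that its stopping times are finite, so it controls the FDR.

### A. Priors with an informative tail

Let $q=1/m$ for an integer $m\ge2$. Fix $\delta\in(0,1/2)$, and set $B=\lfloor\ell/(2m)\rfloor$ and $\mu=\alpha e^{D(1-\delta)B}$. For small $\alpha$ we have $\mu<1/\ell$, so the following is a prior:
$$p(1+iB)=\frac{1-1/\ell}{m}\quad(0\le i<m),\qquad p(mB)=\frac1\ell-\mu,\qquad p(\lceil\ell^2\rceil)=\mu. \tag{8}$$
Its entropy is at most $\log(m+2)$.

At slot $mB$, the requirement $h$ falls from about $\ell$ to $(1-\delta)B$. By then the sharing procedure has given about $B$ post-change observations to almost every stream. MAP has given almost none to a proportion $1-q$ of them.

**Theorem 6.** *Let $q=1/m$ with $m\ge2$, and let $c<(3-q)/(1+q)$. If $\delta$ is sufficiently small, then for the prior (8), as $\alpha\to0$ and $K\to\infty$,*
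$$\liminf\frac{\mathrm{ADD}_{\rm MAP}}{\mathrm{ADD}^*}>c,\qquad \liminf\frac{\mathrm{ADD}_{\rm MAP}}{\ell}>0.$$

*Proof:* See Appendix E.

Letting $m\to\infty$ shows that the constant $3$ in Theorem 1 cannot be lowered.

### B. Geometric priors on a lattice

Suppose now that changes can occur only at periodic instants, such as daily start-ups. For an integer $M\ge1$, set $b=1+1/M$, $B=\lceil b\ell\rceil$, and $\rho=1-(1-q)^b$. Let
$$p(1+iB)=\rho(1-\rho)^i,\qquad i=0,1,\dots. \tag{9}$$
Both $H$ and $\omega$ stay bounded as $\alpha\to0$, so Theorem 2 applies.

The sharing procedure clears each batch of changes within one period. Under MAP, work spills into later periods. For large $M$ and small $q$, a new change then waits about $\ell/2$ slots on average before it is observed continuously.

**Theorem 7.** *For every $c<3/2$ there are $M$ and $q_0>0$ with the following property. For each fixed $q<q_0$ and the prior (9), as $\alpha\to0$ and $K\to\infty$,*
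$$\liminf\frac{\mathrm{ADD}_{\rm MAP}}{\mathrm{ADD}^*}>c.$$

*Proof:* See Appendix E.

**Remark 1.** The priors (8) and (9) vary on the time scale $\ell$ and therefore depend on $\alpha$. We do not claim that MAP loses these factors for a fixed geometric prior.

## VI. Conclusion

For large networks of identical sensors and priors with entropy $o(|\log\alpha|)$, we determined how far S-MAP and IS-MAP can be improved to first order. The worst-case factor over priors and sampling proportions is $3$. It is $3/2$ when changes are rare. For a given $q=1/m$, our bounds place the worst-case factor between $(3-q)/(1+q)$ and $\min\{3,1/q\}$. We leave its exact value open, along with the case of sensors that have different densities.

## Appendix A. Proof of Proposition 3

We may generate the successive post-change observations of each stream from an independent i.i.d. $f_1$ sequence. This does not change the law of any procedure. Fix a stream, and let $Z_j$ be the sum of the first $j$ log-likelihood ratios of its sequence. Set $\varepsilon=\ell^{-1/2}$, which is at most $1/2$ for small $\alpha$, and
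$$\Delta=\sup_{j\ge0}\big(|Z_j-Dj|-\varepsilon Dj\big).$$

Kingman's inequality [16] states that a random walk started at zero, with drift $-a<0$ and step variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$. Applying it to both signs gives $\mathrm E\Delta\le\sigma^2\sqrt\ell/D$. By definition,
$$(1-\varepsilon)Dj-\Delta\le Z_j\le(1+\varepsilon)Dj+\Delta\qquad\text{for all }j. \tag{10}$$

Let $P_\infty$ be the law under which this stream never changes and the other streams follow the model. For each $i$, the law given $t=i$ has density $e^{Z_{\nu(n)}}$ with respect to $P_\infty$ on $\mathcal F_n$. Summing over the values of $T$ and averaging over $i$ gives
$$\mathrm E\big[\bar F(T)e^{-Z_\nu}\big]=\sum_n\bar F(n)P_\infty(T=n)=P(T<t).$$
Put $\xi=(\log(\bar F(T)/\alpha)-Z_\nu)^+$. Since $y^+\le e^y$, the FDR constraint gives $\langle\xi\rangle\le1$.

By (10), $Dh(T)\le(1+\varepsilon)D\nu+\Delta+\xi$. On the event $\nu\le h(T)$ we have $\nu\le\ell$. Therefore
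$$(h(T)-\nu)^+\le\varepsilon\ell+(\Delta+\xi)/D,$$
and averaging completes the proof. ∎

## Appendix B. Proof of Proposition 4

For $n\ge t$, recursion (1) gives $G_n\ge p(t)e^{Z_{\nu(n)}}$. By (10),
$$(1-\varepsilon)D\,\nu(n)\le\log G_n+\log\frac1{p(t)}+\Delta. \tag{11}$$

*Part (c) and finiteness.* Let $\tilde\pi_n^{(k)}=P(t^{(k)}\le n\mid\mathcal F_{n-1})$. It is a nondecreasing function of $\pi_{n-1}^{(k)}$, so MAP observes the active streams with the largest $\tilde\pi_n^{(k)}$. Hence $\mathrm E S_n\ge q\,\mathrm E[S_n+W_n]$, and summing over $n$ gives (c). A stream that remains active after slot $n$ has $G_n\le K/\alpha$. By (11), $\nu$ is integrable, so $T<\infty$ almost surely.

*Part (a).* We first find a random permutation $(j_k)$ of $1,\dots,K$ such that
$$G^{(k)}_{T^{(k)}-1}\le\bar F(T^{(k)}-1)\frac{K}{j_k\alpha}. \tag{12}$$
For IS-MAP, any permutation works.

For S-MAP, consider the streams declared at slot $n\ge2$. After slot $n-1$ they had distinct ranks $l\le K_n$ and satisfied $1-\pi_{n-1}>(K-l+1)\alpha/K$. Give them the labels $K-K_n+1,\dots,K-K_{n+1}$, in increasing order of $K-l+1$. Each label is at most the corresponding $K-l+1$, which gives (12). Streams declared at slot $1$ take the first labels and satisfy (12) because $G_0=0$.

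Define
$$e_k=1+2\varepsilon\ell+\frac2D\Big(\log\frac K{j_k}+\log\frac1{p(t^{(k)})}+\Delta_k\Big).$$
As noted in [1], $K^{-1}\sum_j\log(K/j)\le1$. Thus $\langle e\rangle=O(\sqrt\ell+H)=o(\ell)$. Part (a) follows from (11), (12), and $\nu\le\nu(T-1)+1$.

*Part (b).* We claim that at each slot $n$, at least $\lfloor(1-q)K_n\rfloor$ active streams have $G_{n-1}\le1-\bar F(n-1)$. This is clear for $n=1$.

Suppose that the claim holds at slot $n$. The unobserved active streams are the $\lfloor(1-q)K_n\rfloor$ lowest, so each satisfies
$$G_n=G_{n-1}+p(n)\le1-\bar F(n).$$
If none of them is declared, the claim holds at slot $n+1$ because $K_{n+1}\le K_n$. If one is declared, no surviving stream has a larger posterior than it, and the claim holds again.

Every unobserved active stream therefore has $G_n\le1$. Now (11) gives (b).

*Part (d).* Let $v>0$ be the total variation distance between $f_0$ and $f_1$. Given $\mathcal F_{n-1}$, an observation from stream $k$ has density $f=\tilde\pi f_1+(1-\tilde\pi)f_0$. By Pinsker's inequality, its conditional mutual information with $t^{(k)}$ is
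$$\tilde\pi D(f_1\|f)+(1-\tilde\pi)D(f_0\|f)\ge2v^2\tilde\pi(1-\tilde\pi).$$
The total information about $t^{(k)}$ is at most $H$. The chain rule therefore gives
$$\mathrm E\sum_n\ \sum_{k\text{ observed at }n}\tilde\pi_n^{(k)}(1-\tilde\pi_n^{(k)})\le\frac{KH}{2v^2}.$$

By conditional independence, $\mathrm E[W_nI_n\mid\mathcal F_{n-1}]$ is the sum of $\tilde\pi_n^{(j)}(1-\tilde\pi_n^{(k)})$ over unobserved active $j$ and observed $k$. In each term, $\tilde\pi_n^{(j)}\le\tilde\pi_n^{(k)}$. Write $m_n=S_n+I_n=\lceil qK_n\rceil$. Summing over slots with $K_n\ge1$, we obtain
$$\mathrm E\sum_n\frac{W_nI_n}{m_n}\le\frac{KH}{2qv^2}=o(K\ell).$$

Finally, $m_n\min\{W_n,I_n\}\le W_nI_n+S_n\sqrt{W_nI_n}$ and $S_n\le m_n$. Hence
$$\min\{W_n,I_n\}\le\frac{W_nI_n}{m_n}+\Big(S_n\frac{W_nI_n}{m_n}\Big)^{1/2}.$$
Part (a) gives $\mathrm E\sum_nS_n=O(K\ell)$, and the Cauchy–Schwarz inequality proves (d). ∎

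## Appendix C. Proof of Proposition 5

Rescale time so that $\ell=1$. Remove surplus service so that $\int x_k=g(C_k)$. The map $\varphi(s)=s-g(s)$ satisfies $\varphi(s')-\varphi(s)\ge s'-s$ for $s'>s$. Consequently,
$$\int f(\varphi(s))\,ds\le\int f(s)\,ds\qquad\text{for every measurable }f\ge0. \tag{13}$$

Call $\bar N\ge0$ a *supersolution* if $\bar N(s)\ge\max\{U(\varphi(s)),(1-q)\bar N(\varphi(s))\}$ for all $s$. For such a function, (5) gives
$$(N-\bar N)^+(s)\le(1-q)(N-\bar N)^+(\varphi(s))+\beta(s).$$
The left side is bounded and has bounded support. By (13), its integral is at most $q^{-1}\int\beta$. It therefore suffices to bound $\int(\bar N-U)$ for one supersolution.

### Step 1: A potential function

Let $\gamma=2q/(2-q)$. Then $1/q=1/\gamma+1/2$, $\gamma\le2$, and $1-q\le e^{-\gamma}$. Define
$$Y(s)=\sup_{u\le s}U(u)e^{-\gamma(s-u)}.$$
This function is nonincreasing and Lipschitz, with $U\le Y\le J$ and $Y(s)\ge(1-q)Y(s-1)$. Also, $Y'=-\gamma Y$ almost everywhere on $\{Y>U\}$.

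Let $a_k(s)=\int_{-\infty}^sx_k$, and set
$$Y^*=\sum_k(1-a_k),\qquad Q=\frac12\sum_ka_k(1-a_k),\qquad \Psi=\max\Big\{\frac{Y-Y^*}{\gamma},\,-Q\Big\}.$$
We claim that for almost every $s<s_0$,
$$N^*-Y\ge\Psi'+\frac12\sum_kx_k. \tag{14}$$

On $\{\Psi=-Q\}$ we have $Y\le Y^*$, and $\Psi'=-Q'$ almost everywhere. Jobs completed before $s_0$ have $a_k=1$. Hence
$$N^*-Y\ge N^*-Y^*\ge\sum_kx_ka_k=-Q'+\frac12\sum_kx_k.$$
On $\{\Psi>-Q\}$ we have $Y>Y^*-\gamma Q\ge U$. There $\Psi'=-Y+\gamma^{-1}\sum_kx_k$, and (14) follows from (4).

Integrating (14) gives
$$\int_{-\infty}^s(N^*-Y)\ge\Psi(s)+\frac12\sum_ka_k(s)\ge\max\Big\{\frac12\sum_ka_k(s)^2,\ \frac{Y(s)-Y^*(s)}q\Big\}, \tag{15}$$
where the last step uses $\sum_ka_k=J-Y^*\ge Y-Y^*$.

If $g\equiv1$, then (15) holds for all $s$ and yields $\int(N^*-Y)\ge J/2$. In this case $\bar N(s)=Y(s-1)$ is a supersolution, and
$$\int(\bar N-U)=\int(Y-U)+J\le\int(N^*-U)+\frac J2.$$
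Since $\int(N^*-U)=\sum_k(C_k-r_k)$, this proves (7).

### Step 2: A supersolution for general $g$

Take $s_0$ finite and shift time so that $s_0=0$. Define
$$u_0=0,\qquad u_{j+1}=\min\{s:\varphi(s)\ge u_j\},\qquad d_j=u_{j+1}-u_j.$$
If $s\le s'<u_{j+1}$, then $g(s)\ge g(s')>s'-u_j$. Letting $s'\uparrow u_{j+1}$ gives
$$g(s)\ge d_j\qquad\text{for }s<u_{j+1}. \tag{16}$$
Moreover, $g(u_{j+1})\le d_j$, so $\varphi(u_{j+1}+d_j)\ge u_{j+1}$. Hence $1\ge d_0\ge d_1\ge\dots\ge0$, and
$$\Gamma=\sum_{j\ge0}(1-q)^jd_j\le\frac1q.$$

Set $\bar N(s)=Y(s-1)$ for $s<0$, $\bar N(s)=(1-q)^jY(-1)$ on $[u_j,u_{j+1})$, and $\bar N(s)=0$ for $s\ge\sup_ju_j$. This function is nonincreasing. It is a supersolution for the following reasons:

- For $s<0$, the inequality follows from the properties of $Y$.
- On $[0,u_1)$, we have $\varphi(s)\ge-1$, and both $U(-1)$ and $(1-q)Y(-2)$ are at most $Y(-1)$.
- For $s\ge u_j$ with $j\ge1$, we have $\varphi(s)\ge u_{j-1}$. There $U$ vanishes and $\bar N\le(1-q)^{j-1}Y(-1)$.

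Using (15) at $s=-1$ and $0\le\Gamma\le1/q$, we get
$$\begin{aligned}\int(\bar N-U)&=\int_{-\infty}^{-1}(Y-U)+\int_{-1}^0(J-U)+\Gamma Y(-1)\\&\le\int_{-\infty}^0(N^*-U)+\int_{-1}^0(J-N^*)+\Gamma Y^*(-1).\end{aligned}$$
A job with $C_k=-y<0$ has $1-a_k(-1)\le(1-y)^+$. Therefore
$$\int(\bar N-U)\le\sum_k\big(\min\{C_k,0\}-r_k+b_k\big), \tag{17}$$
where $b_k=\Gamma$ if $C_k\ge0$, and $b_k=\min\{1,y\}+\Gamma(1-y)^+$ if $C_k=-y<0$.

### Step 3: A price for service

For $z\ge0$, let $\eta(z)=d_{\lfloor z\rfloor+1}$. For $0\le z\le2/q$, let $\tau(z)=\frac12\int_z^{2/q}\eta$, and write $\tau_0=\tau(0)$. Define a nondecreasing function $\theta$ by
$$\theta(s)=0\ \text{ for }s<-\tau_0,\qquad \theta(-\tau(z))=\frac{qz}2\ \text{ when }\tau(z)>0,\qquad\theta(s)=1\ \text{ for }s\ge0.$$
Put $\Theta(s)=\int_{-\infty}^s\theta$ and
$$\Omega=\tau_0-\Theta(0)=\frac12\int_0^\infty(1-qz/2)^+\eta(z)\,dz\le\tau_0.$$

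We need three properties. First, for each integer $j\ge1$,
$$\int_0^j(1-qz/2)^+dz=\frac{1-((1-qj/2)^+)^2}{q}\ge\int_0^je^{-qz}dz\ge\sum_{i=1}^j(1-q)^i.$$
Since $(d_j)$ is nonincreasing and nonnegative, summation by parts gives
$$\Gamma\le d_0+2\Omega. \tag{18}$$
Second, $\eta\le1$ implies
$$\theta(s)/q\ge(s+\tau_0)^+\qquad\text{for }s<0. \tag{19}$$
Third, for all real $s$ and all $\lambda\ge0$,
$$(-s)^++\frac{\lambda\theta(s)}q\ge\tau_0-\frac12\int_0^\infty(\eta-\lambda)^+. \tag{20}$$
Indeed, at $s=-\tau(z)<0$ the left side equals $\tau_0-\frac12\int_0^z(\eta-\lambda)$. For $s\ge0$, the same identity holds with $z=2/q$. For $s<-\tau_0$, the inequality is immediate.

Now assign to job $k$ the credit
$$c_k=2(\min\{C_k,0\}-r_k)+3C_k^++\frac2q\int\theta x_k-2\Theta(C_k).$$
By (4), $q^{-1}\sum_k\int\theta x_k\le\int\theta N^*=\sum_k\Theta(C_k)$. Thus (6) follows from (17) if $c_k\ge b_k$ for every job.

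### Step 4: Each credit is sufficient

We drop the index $k$. If $C\ge0$, then $\Theta(C)=\Theta(0)+C$, so
$$c=C+2\Big(-r+\frac1q\int\theta x-\Theta(0)\Big).$$
In the first two cases, let $\lambda=g(C)$.

*Case 1: $C\ge d_0$.* If $C\in[u_i,u_{i+1})$, then (16) gives $\lambda\ge d_i$. Hence
$$\int(\eta-\lambda)^+\le d_1+\dots+d_{i-1}\le C-d_0.$$
The same bound holds if $C\ge\sup_ju_j$. Since $\int\theta x\ge\lambda\theta(r)$, inequality (20) at $s=r$ gives $c\ge d_0+2\Omega\ge\Gamma$.

*Case 2: $0\le C<d_0$.* Here $\lambda\ge d_0\ge\eta$. Let $a=a_k(0)$, so that $\lambda-C\le a\le\min\{\lambda,-r\}$. Service starts no earlier than $r$ and has rate at most one. Therefore
$$\frac1\lambda\int(-s)^+x(s)\,ds\le\frac a\lambda\Big(-r-\frac a2\Big)\le-r-\frac a2.$$
Integrating (20) against $x/\lambda$ gives $-r+q^{-1}\int\theta x\ge\tau_0+a/2$. Hence $c\ge C+a+2\Omega\ge d_0+2\Omega\ge\Gamma$.

*Case 3: $C=-y<0$.* The job receives one unit of service. By (18), it suffices to prove
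$$\frac c2=C-r+\frac1q\int\theta x-\Theta(C)\ge\frac12+\Omega(1-y)^+. \tag{21}$$
If $y\ge\tau_0$, then $\Theta(C)=0$ and $c/2\ge1$. Also $\Omega(1-y)^+\le y(1-y)^+\le1/4$, so (21) holds.

Suppose that $y<\tau_0$. The job receives at least $w=(1-\tau_0+y)^+$ units of service before time $-\tau_0$. By (19) and the rate constraint,
$$\frac1q\int\theta x\ge\int(s+\tau_0)x(s)\,ds+\int(-\tau_0-s)^+x(s)\,ds\ge r+\frac12+\tau_0+\frac{w^2}2.$$
Since $1-\theta$ is nonincreasing,
$$\frac c2\ge\frac12+\int_{-\tau_0}^{-y}(1-\theta)+\frac{w^2}2\ge\frac12+\Big(1-\frac y{\tau_0}\Big)\Omega+\frac{w^2}2.$$
If $\tau_0\ge1$, this gives (21) directly. If $\tau_0<1$, then $w^2/2\ge2y(1-\tau_0)\ge\Omega y(1/\tau_0-1)$, which again gives (21). ∎

## Appendix D. Proof of Theorems 1 and 2

Choose a competing procedure with $\mathrm{FDR}\le\alpha$ and $\mathrm{ADD}\le\mathrm{ADD}^*+1$. By Proposition 4(a) and (c), this ADD is $O(\ell)$. Run the competitor and MAP on the same change points. We write $T^*_k,\nu_k^*$ for the competitor and $T_k,\nu_k$ for MAP.

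*The factor $1/q$.* If $T_k\le T^*_k$, then $\nu_k\le(T_k^*-t^{(k)}+1)^+$. Otherwise, Proposition 4(a) gives $\nu_k\le h(T_k^*)+e_k$. In both cases,
$$\nu_k\le(T_k^*-t^{(k)}+1)^++(h(T_k^*)-\nu_k^*)^++e_k.$$
Propositions 3 and 4(c) now give $\mathrm{ADD}_{\rm MAP}\le\mathrm{ADD}^*/q+o(\ell)$.

*The scheduling instance.* For Theorem 1, let $s_0=\min\{n:\bar F(n)\le1/\ell\}$. For Theorem 2, let $s_0=\infty$. Set $g(s)=\ell$ for $s<s_0$ and $g(s)=h(\lfloor s\rfloor)$ otherwise. In both cases,
$$\langle(g(T^*)-\nu^*)^+\rangle=o(\ell). \tag{22}$$
For Theorem 1, this follows from Proposition 3 and $0\le g(n)-h(n)\le(\log\ell)/D$. For Theorem 2, it follows from Proposition 3 and
$$D(\ell-h(T^*))\le\log\frac1{\bar F(T^*)}\le\log\frac1{p(t)}+\omega\Big(1+\frac{(T^*-t+1)^+}{\ell}\Big),$$
whose right side has average $H+O(\omega)=o(\ell)$. In this case (22) also proves $\mathrm{ADD}^*\ge\ell-o(\ell)$.

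Identify slot $n$ with the interval $[n-1,n)$, and put $r_k=t^{(k)}-1$. The jobs are the streams in
$$\mathcal J=\{k:t^{(k)}\le\min\{s_0,T_k\}\}.$$
The number of other streams satisfies $\mathrm E|\mathcal J^c|\le K(1/\ell+\alpha)=o(K)$. The next two constructions are made on each sample path.

*The competitor yields a feasible schedule.* Serve job $k$ at rate one during the competitor's post-change observations of it, keeping at most $\ell$ units. Let
$$N_0(s)=\#\{k\in\mathcal J:T_k^*>s\},\qquad\kappa=|\mathcal J^c|+1/q.$$
The total rate is at most $q(N_0+\kappa)$. Multiply all rates by $N_0/(N_0+\kappa)$, so that their total is at most $qN_0$.

While $N_0\ge\sqrt{\kappa K}$, this removes at most a fraction $\sqrt{\kappa/K}$ of the service. Afterwards it affects at most $\sqrt{\kappa K}$ jobs. The total removed is therefore at most $2\ell\sqrt{\kappa K}$, whose expectation is $o(K\ell)$.

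Let $\delta_k$ be the resulting shortfall of job $k$ below $g(T_k^*)$. Starting at time $\max\{T_k^*,r_k\}$, serve the job at rate $q$ for a duration $\delta_k/q$, and then complete it. During this extension it is counted in $N^*$ but not in $N_0$, so it supplies its own capacity. Since $g$ is nonincreasing, the schedule is feasible. By (22),
$$\mathrm E\sum_{k\in\mathcal J}(C_k-r_k)\le K\,\mathrm{ADD}^*+o(K\ell). \tag{23}$$

*MAP satisfies (5).* Extend $S_n,W_n,I_n$ as step functions that vanish for $s<0$, and interpolate $\nu_k(\cdot)$ linearly. Let $N=U+S+W$. Then
$$\int(N-U)=\sum_{k=1}^K(T_k-t^{(k)}+1)^+.$$
Every stream counted by $N$ is active, so $S+I\ge qN$ for $s\ge0$. Considering $W\le I$ and $W>I$ separately gives
$$U+W\le\max\{U,(1-q)N\}+\min\{W,I\}. \tag{24}$$

Let $s'=s-g(s)$. A stream that is counted in $N(s)$ but not in $U(s')+W(s')$ is of one of three types:

1. It lies outside $\mathcal J$ and has $r_k\in(s',s]$. For a given stream, the set of such $s$ has measure at most $\ell$.
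2. It is changed and observed at time $s'$, with $\nu_k(s')\le e_k$. By (13), the set of such $s$ has measure at most $e_k$.
3. It is changed and observed at time $s'$, with $\nu_k(s')>e_k$. By Proposition 4(b), it is then observed throughout $[s',s]$, so $\nu_k(s)\ge g(s)\ge h(T_k-1)$. By Proposition 4(a), the set of such $s$ has measure at most $e_k$.

Together with (24) and (13), this proves (5) for a function $\beta$ with
$$\int\beta\le\ell|\mathcal J^c|+2\sum_ke_k+\sum_n\min\{W_n,I_n\}.$$
By Proposition 4, the right side has expectation $o(K\ell)$. Taking expectations in (6) and (7) and using (23) proves Theorems 1 and 2, respectively. ∎

## Appendix E. Proof of Theorems 6 and 7

*A lower bound for MAP.* Let $A(n)=\langle\mathbf 1_{\{T>n\}}\rangle$. Then
$$\mathrm{ADD}_{\rm MAP}\ge\sum_n\big(A(n)-\bar F(n)\big)^+. \tag{25}$$
Fix $\delta'>0$. Uniformly over integers $0\le n\le n'$ with $n'-n\le h(n')-\delta'\ell$, we claim that
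$$A(n')\ge\max\{\bar F(n),(1-q)A(n)\}-o(1). \tag{26}$$

Suppose that a stream has $t>n$, or is active and unobserved at slot $n$. If $T\le n'$, then Proposition 4(b) gives
$$\nu\le e+n'-n\le e+h(T)-\delta'\ell.$$
By Propositions 3 and 4 and Markov's inequality, this event has average probability $o(1)$. The event $t>n$ has probability $\bar F(n)$. For $n\ge1$, the average probability of being active and unobserved is at least $(1-q)A(n)-1/K$. This proves (26).

*The sharing procedure.* Fix $j_0$. After slot $j_0B$, the procedure uses MAP sampling, and each active stream was below the IS-MAP threshold in the preceding slot. These are the only facts used to prove Proposition 4(a), (c), and finiteness. Hence its stopping times are finite, and the delay accrued after slot $j_0B$ contributes at most
$$\frac\ell q\big\langle\mathbf 1_{\{T>j_0B\}}\big\rangle+o(\ell) \tag{27}$$
to its ADD.

In both examples, the first slot of each stage has prior mass bounded away from zero. The other slots up to $j_0B$ have total mass $o(1)$. The screening error probabilities vanish by the law of large numbers, and false alarms have probability at most $\alpha$. Thus, apart from an expected $o(K)$ streams, the streams flagged in a stage are exactly those that change at its first slot.

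If $F$ streams are flagged in a stage with $K_n$ active streams, each receives at least $B\min\{1,qK_n/F\}-o(\ell)$ observations. By (11), all but an expected $o(K)$ flagged streams with $\nu(n)\ge h(n)+\delta'\ell$ have $G_n\ge\bar F(n)/\alpha$. These streams satisfy $\pi_n\ge1-\alpha$.

### Proof of Theorem 6

For the prior (8), we have $h(n)=\ell-o(\ell)$ for $n<mB$, and $h(n)=(1-\delta)B$ for $mB\le n<\ell^2$.

Use the sharing procedure with $j_0=m$, and omit all declarations before slot $mB$. Then $K_n=K$ in every stage, and $F/K\to q$ in probability. Almost every stream receives $B-o(\ell)$ post-change observations and is declared at slot $mB$. By (27),
$$\mathrm{ADD}^*\le\mathrm E(mB-t)^++o(\ell)=\frac{m+1}2B+o(\ell).$$

For MAP, (26) with $n=0$ gives $A(mB-1)\to1$, because $mB\le\ell/2$. Put $d=\lfloor(1-2\delta)B\rfloor$. Iterating (26) gives, for each fixed $j$,
$$A(mB-1+jd)\ge(1-q)^j-o(1).$$
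The function $A$ is nonincreasing, and $\sum_{j\ge1}(1-q)^j=m-1$. Hence (25) yields
$$\mathrm{ADD}_{\rm MAP}\ge\Big(\frac{m+1}2+(m-1)(1-2\delta)\Big)B-o(\ell).$$
This is of order $\ell$. As $\delta\to0$, the ratio of the two leading terms tends to $(3m-1)/(m+1)=(3-q)/(1+q)$. ∎

### Proof of Theorem 7

For the prior (9), we have $q<\rho<bq$. In each stage of the sharing procedure, $F/K_n\le\rho+o(1)$ with probability tending to one. Each flagged stream therefore receives at least $(bq/\rho)\ell-o(\ell)$ observations.

Since $bq/\rho>1$ and $h\le\ell$, almost every change in the first $j_0$ stages is declared at the end of its own stage. By (27),
$$\limsup\frac{\mathrm{ADD}^*}{\ell}\le b+\frac{(1-\rho)^{j_0}}q.$$
As $j_0$ is arbitrary, $\limsup\mathrm{ADD}^*/\ell\le b$.

For MAP, let $a(s)=\liminf A(\lfloor s\ell\rfloor)$. We have $\bar F(iB)=(1-q)^{bi}$, and $h(n)=\ell-O(1)$ for $n=O(\ell)$. Apply (26) $j+1$ times, starting from $n=iB$, and then let $\delta'\to0$. For all integers $i,j\ge0$, this gives
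$$a(s)\ge(1-q)^{bi+j}\qquad\text{for }0\le s<bi+j+1.$$

Every multiple $n/M\ge M$ of $1/M$ has the form $bi+j$, with $i=n\bmod M$ and $j\ge0$. Choosing the smallest such multiple above $s-1$ gives
$$a(s)\ge(1-q)^{s-1+1/M}\qquad\text{for }s\ge M+1.$$

Let $\zeta$ be exponential with $P(\zeta>u)=(1-q)^u$. The last bound says that $a(s)\ge P(\zeta+1-1/M>s)$. Also, $\bar F(\lfloor s\ell\rfloor)\to P(b\lfloor\zeta/b\rfloor>s)$ for almost every $s$. Apply Fatou's lemma to (25) and integrate over $s\ge M+1$. Since $b\le2$, we obtain
$$\liminf\frac{\mathrm{ADD}_{\rm MAP}}\ell\ge\mathrm E\Big[\Big(1-\frac1M+\zeta-b\lfloor\zeta/b\rfloor\Big)\mathbf 1_{\{\zeta\ge M+3\}}\Big].$$

As $q\to0$, the remainder $\zeta-b\lfloor\zeta/b\rfloor$ converges in law to the uniform distribution on $[0,b)$, and $P(\zeta\ge M+3)\to1$. The right side therefore tends to $3/2-1/(2M)$. Dividing by $b=1+1/M$ and choosing $M$ large proves the theorem. ∎
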